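# Local Convergence of Stationary $m$-Step Kačanov Methods: The Contrast Thresholds $e^{2\pi m^2}$ and $e^{2\pi m}$

Claude

*Autonomous unpublished manuscript*

The Dirichlet problem for $-(a(u)u')'=f$ is solved by combining the last $m$ iterates and their Kačanov images with constant real weights. The coefficient is Lipschitz continuous with $\sup a/\inf a\le\kappa$, and no smallness of the data is assumed. We prove that every such problem admits locally convergent weights if and only if $\kappa\le e^{2\pi m^2}$. One set of weights serves all such problems if and only if $\kappa<e^{2\pi m}$. Beyond these bounds, analytic increasing coefficients with $f=1$ make the iteration diverge from generic starting values. In dimensions $d\ge2$, for solutions in $W^{1,p}$ with $p>d$, both thresholds equal $e^{2\pi m}$. The proofs rest on an exact description of the least number of steps by chains of discs.

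*Key Words:* quasilinear elliptic equation; uncertain coefficient; Kačanov method; multistep iteration; Kirchhoff transformation.

## 1. INTRODUCTION: THE NUMBER OF STEPS

Chleboun [1] studied the worst temperature distribution in a rod whose conductivity law is only known to belong to an admissible set. Each trial law requires a nonlinear solve, carried out there by the Kačanov (frozen coefficient) method. Its convergence is guaranteed when the product of the load and the Lipschitz constant of the law is small [1, Theorem 3.1]. We ask how far one can go without this condition, allowing relaxation and any other fixed linear combination of past iterates.

Let $\Omega=(0,1)$, $V=H_0^1(\Omega)$, and $f\in V^*$. The state $u\in V$ solves

$$(a(u)u',\eta')=\langle f,\eta\rangle\qquad\forall\eta\in V, \tag{1.1}$$

where $(\cdot,\cdot)$ is the $L^2$ product. A prime denotes $\mathrm d/\mathrm dx$, and $\dot a=\mathrm da/\mathrm dt$. The coefficient belongs to

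$$\mathcal U(\kappa)=\{a:\mathbb R\to(0,\infty)\ \text{Lipschitz continuous}:\ \sup a\le\kappa\inf a\},\qquad\kappa>1,$$

and we write $L=\log\kappa$. The solution exists and is unique, because the Kirchhoff transform $z=\int_0^ua(t)\,\mathrm dt$ solves $-z''=f$ [1, Theorem 2.1].

The Kačanov map $K:V\to V$ is defined by

$$(a(v)K(v)',\eta')=\langle f,\eta\rangle\qquad\forall\eta\in V. \tag{1.2}$$

By an *$m$-step method* we mean a recurrence

$$y_k=\sum_{j=1}^m\big(\alpha_jy_{k-j}+\beta_jK(y_{k-j})\big),\qquad k\ge m, \tag{1.3}$$

with real constants satisfying

$$1-\sum_j\alpha_j=\sum_j\beta_j\ne0. \tag{1.4}$$

Condition (1.4) ensures that $u$ is the only possible limit. Each step costs one linear solve. The class contains relaxation ($m=1$), momentum methods ($m=2$), and Anderson mixing with frozen weights.

A method is *locally convergent* if there are $C,\delta>0$ and $\rho<1$ such that

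$$\|y_k-u\|\le C\rho^k\max_{j<m}\|y_j-u\|\qquad\forall k$$

whenever the maximum is at most $\delta$. The norm is that of $V$. A method *fails* if the starting values $(y_0,\dots,y_{m-1})$ from which it converges form a set of the first category in $V^m$. A method that fails is not locally convergent.

In the first theorem the weights may be tuned to the problem. In the second they must be fixed before the coefficient is known.

**THEOREM 1.1.** (i) *If $\kappa\le e^{2\pi m^2}$, then for every $a\in\mathcal U(\kappa)$ and $f\in V^*$ some $m$-step method is locally convergent.*

(ii) *If $\kappa>e^{2\pi m^2}$, there is a real analytic increasing $a\in\mathcal U(\kappa)$ such that, for $f=1$, every $m$-step method fails.*

**THEOREM 1.2.** (i) *If $\kappa<e^{2\pi m}$, there is an $m$-step method which is locally convergent for all $a\in\mathcal U(\kappa)$ and $f\in V^*$.*

(ii) *If $\kappa\ge e^{2\pi m}$, then every $m$-step method fails for $f=1$ and some real analytic increasing $a\in\mathcal U(\kappa)$.*

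Thus the worst case requires exactly $\lceil\sqrt{L/2\pi}\,\rceil$ steps for a known coefficient, and exactly $\lfloor L/2\pi\rfloor+1$ steps for an uncertain one. Section 5 treats finite elements and shows that the square root is a one-dimensional phenomenon.

*Remark 1.1.* The constants $C,\delta,\rho$ depend on the problem. We make no claim about global convergence, or about weights that vary with $k$, as they do in adaptive Anderson acceleration. ∎

The smallness condition of [1] goes back to Hlaváček, Křížek, and Malý [7]. One of the same kind is still used in the recent analysis of Khrais and Verfürth [8, Theorem 4]. For strongly monotone potential problems with a gradient-dependent coefficient, Heid and Wihler [6] obtain convergence by sufficiently strong damping. Theorem 1.1(ii) with $m=1$ shows that constant damping cannot do this for (1.1).

Stationary multistep methods and their spectral convergence conditions are studied in [2, 5, 10]. We know of no earlier sharp bound on the number of steps for (1.1), nor of an earlier statement of the criterion in Theorem 2.1. Lemma 3.2 adapts the inequality of Obrechkoff for polynomials with positive coefficients, in the integrated form due to Eremenko and Fryntov [3]. A similar square-root gap between tuned and universal parameters occurs for cooling schedules in simulated annealing [11].

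## 2. CHAINS OF DISCS

In this section $X$ is any infinite-dimensional real Banach space. The map $K:X\to X$ has a fixed point $u$ and is Fréchet differentiable at $u$, with a compact derivative $T$. Spectra refer to complexified operators, and $\operatorname{spr}$ is the spectral radius. The set of characteristic values

$$Z=\{\mu\in\mathbb C\setminus\{0\}:1/\mu\in\sigma(T)\}$$

is closed, discrete, and symmetric about the real axis. We assume that $Z\cap\mathbb R=\emptyset$.

With the method (1.3) we associate the polynomials

$$P(\zeta)=\zeta^m-\sum_j\alpha_j\zeta^{m-j},\qquad Q(\zeta)=\sum_j\beta_j\zeta^{m-j}.$$

Condition (1.4) reads $P(1)=Q(1)\ne0$. Let $\mathcal K:X^m\to X^m$ be the map $(y_0,\dots,y_{m-1})\mapsto(y_1,\dots,y_m)$, and let $\mathcal T$ be its derivative at $\mathbf u=(u,\dots,u)$.

**LEMMA 2.1.** *The spectrum of $\mathcal T$ consists of the zeros of $P$ and of the polynomials $\mu P-Q$, $\mu\in Z$. The method is locally convergent if and only if $\operatorname{spr}\mathcal T<1$.*

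*Proof.* Elimination in the companion matrix $\mathcal T$ shows that $\zeta I-\mathcal T$ is invertible exactly when $P(\zeta)I-Q(\zeta)T$ is. Since $\sigma(T)=\{0\}\cup\{1/\mu:\mu\in Z\}$, the first assertion follows.

If $\operatorname{spr}\mathcal T<1$, there is an equivalent norm in which $\|\mathcal T\|<1$, and differentiability at $\mathbf u$ gives local convergence. Conversely, local convergence gives $\|\mathcal T^k\|\le C\rho^k$ by differentiation of $\mathcal K^k$ at $\mathbf u$. ∎

For real $b$ and $\tilde b$, let $B[b,\tilde b]$ be the closed disc whose diameter is the segment joining them. An *$m$-chain* is a set

$$\mathcal C=\bigcup_{j=1}^mB[b_{j-1},b_j],\qquad 0=b_0\le b_1\le\dots\le b_m=1.$$

We shall use the following observation:

$$\text{if }0=\tilde b_0<\dots<\tilde b_m\le1,\text{ then every }m\text{-chain contains some }B[\tilde b_{j-1},\tilde b_j]. \tag{2.1}$$

Indeed, take the least $j\ge1$ with $b_j\ge\tilde b_j$. Then $b_{j-1}\le\tilde b_{j-1}$.

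The next lemma shows that every method is unstable on a whole chain.

**LEMMA 2.2.** *Let the zeros of $P$ lie in $|\zeta|\le1$. There is an $m$-chain $\mathcal C$, depending only on the method, such that $\mu P-Q$ has a zero with $|\zeta|>1$ for every $\mu\in\mathcal C\setminus\{0,1\}$.*

*Proof.* Write $P(1+s)=\sum p_ks^k$ and $Q(1+s)=\sum q_ks^k$. Since $P(1)\ne0$, the zeros of the real monic polynomial $P(1+s)$ lie in $\operatorname{Re}s<0$. Hence all $p_k$ are positive. Put $t_k=q_k/p_k$, so that $t_m=0$ and $t_0=1$.

Let $\mu\ne0,1$, and suppose that all zeros of $\mu P-Q$ lie in $|\zeta|\le1$. The polynomial

$$R(s)=(\mu P-Q)(1+s)=\sum_{k=0}^mp_k(\mu-t_k)s^k$$

has degree $m$, and $R(0)\ne0$. Its zeros therefore lie in $\operatorname{Re}s<0$. By the Gauss–Lucas theorem, so do the zeros $s_i$ of $R^{(k)}$ for every $k<m$. Consequently,

$$\frac{(k+1)p_{k+1}}{p_k}\,\frac{\mu-t_{k+1}}{\mu-t_k}=\frac{R^{(k+1)}(0)}{R^{(k)}(0)}=-\sum_i\frac1{s_i}$$

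has a positive real part. This means that $\mu\notin B[t_k,t_{k+1}]$ for $k=0,\dots,m-1$.

It remains to find a chain in the union of these discs. Set $b_j=\min\{1,\max(t_m,\dots,t_{m-j})\}$. Then $0=b_0\le\dots\le b_m=1$, and $[b_{j-1},b_j]\subset[t_{m-j+1},t_{m-j}]$ whenever $b_{j-1}<b_j$. ∎

Conversely, instability can be confined to any neighborhood of a prescribed chain.

**LEMMA 2.3.** *Let $U$ be an open set containing an $m$-chain $\mathcal C$. There is an $m$-step method such that the zeros of $P$ and of all $\mu P-Q$, $\mu\notin U$, lie in $|\zeta|<1$.*

*Proof.* For $0<\varepsilon<1$ put $\omega_j=\varepsilon^j$ and

$$g_j(\zeta)=\frac{\omega_j}{\zeta-1+\omega_j},\qquad G=\sum_{j=1}^m(b_j-b_{j-1})g_j,\qquad P=\prod_{j=1}^m(\zeta-1+\omega_j),\qquad Q=PG.$$

Then $\deg Q<m$ and $Q(1)=P(1)\neq0$, so $P$ and $Q$ define a method. The zeros of $P$ lie in $(0,1)$.

Let $|\zeta|\ge1$. The Möbius map $g_j$ sends this region into $B[-\omega_j/(2-\omega_j),1]\subset B[-\varepsilon,1]$. Hence $|g_j|\le1$ and $\operatorname{dist}(g_j,B[0,1])\le\varepsilon$.

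Let $j$ be the first index with $|\zeta-1|>\sqrt\varepsilon\,\omega_j$, or $j=m$ if there is none. The identity $1-g_i=(\zeta-1)g_i/\omega_i$ gives

$$|1-g_i|\le\sqrt\varepsilon\quad(i<j),\qquad|g_i|\le2\sqrt\varepsilon\quad(i>j).$$

Thus $G(\zeta)$ is within $2\sqrt\varepsilon$ of $b_{j-1}+(b_j-b_{j-1})g_j(\zeta)$, and so within $3\sqrt\varepsilon$ of $\mathcal C$. For small $\varepsilon$ we obtain $G(\zeta)\in U$ for all $|\zeta|\ge1$. Then $\mu P-Q=P(\mu-G)$ does not vanish there if $\mu\notin U$. ∎

The method just constructed is a convex combination of $m$ exponential moving averages of the values $K(y_k)$.

**THEOREM 2.1.** *The following statements are equivalent.*

(a) *Some $m$-step method is locally convergent.*

(b) *Some $m$-step method has $\operatorname{spr}\mathcal T\le1$.*

(c) *Some $m$-chain is disjoint from $Z$.*

(d) *There are no numbers $0=b_0<\dots<b_m\le1$ such that each disc $B[b_{j-1},b_j]$ meets $Z$.*

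*Proof.* Lemma 2.1 gives (a)⇒(b). Together with Lemma 2.2 it gives (b)⇒(c). Together with Lemma 2.3, applied to $U=\mathbb C\setminus Z$, it gives (c)⇒(a). Observation (2.1) gives (c)⇒(d).

Assume (d), and set $b_0=0$. As long as $B[b_{j-1},1]$ meets $Z$, let $b_j$ be the least $b\in(b_{j-1},1]$ for which $B[b_{j-1},b]$ meets $Z$. This number exists because $Z$ is closed and has no real points. By (d), the process stops at some $J<m$ with $B[b_J,1]\cap Z=\emptyset$.

Now move $b_J,b_{J-1},\dots,b_1$ slightly to the left, in this order. A sufficiently small move of $b_j$ keeps the disc on its right disjoint from $Z$. By the minimality of $b_j$, it also makes the disc on its left disjoint from $Z$. We obtain a $(J+1)$-chain avoiding $Z$, and repeating the endpoint $1$ makes it an $m$-chain. ∎

## 3. LINEARIZATION

We return to (1.1) and put

$$\varphi=\log a(u)\in H^1(\Omega),\qquad D(\mu)=\int_0^1e^{(\mu-1)\varphi(x)}\,\mathrm dx.$$

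The oscillation of $\varphi$ is at most $L$.

**LEMMA 3.1.** *The map $K:V\to V$ is Fréchet differentiable at $u$, its derivative $T$ is compact, and $Z$ is the set of zeros of $D$. In particular, $Z\cap\mathbb R=\emptyset$.*

*Proof.* Set $\dot a=0$ on the null set $\mathcal N$ where $a$ is not differentiable. Recall that $u'=0$ a.e. on $u^{-1}(\mathcal N)$ and that $\dot a(u)u'=a(u)\varphi'$. Define $Tw\in V$ by

$$(a(u)(Tw)',\eta')=-(\dot a(u)u'w,\eta')\qquad\forall\eta\in V. \tag{3.1}$$

This operator is bounded from $C(\overline\Omega)$ to $V$, and hence compact on $V$.

For $v=u+w$, equations (1.1) and (1.2) give

$$(a(v)(K(v)-u)',\eta')=-((a(v)-a(u))u',\eta'). \tag{3.2}$$

The remainder $R=K(v)-u-Tw$ therefore satisfies

$$(a(v)R',\eta')=-\big((a(v)-a(u)-\dot a(u)w)u'+(a(v)-a(u))(Tw)',\,\eta'\big). \tag{3.3}$$

By dominated convergence, the first function on the right is $o(\|w\|_\infty)$ in $L^2$. The second is $O(\|w\|_\infty^2)$ in $L^2$. Testing with $\eta=R$ proves differentiability.

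By (3.1), the equation $w=\mu Tw$ says that $a(u)(w'+\mu\varphi'w)$ is a constant $\gamma$. Equivalently,

$$(e^{\mu\varphi}w)'=\gamma e^{(\mu-1)\varphi}.$$

A nonzero solution with $w(0)=w(1)=0$ exists exactly when $D(\mu)=0$. Finally, $D>0$ on $\mathbb R$. ∎

*Remark 3.1.* If the flux is prescribed at one end, which [1] also allows, then $\gamma=0$ and $Z$ is empty. This is why we consider Dirichlet conditions at both ends. ∎

The positivity of the measure defining $D$ prevents many zeros from approaching the real axis at once.

**LEMMA 3.2.** *If $\mu_1,\dots,\mu_n$ are distinct zeros of $D$ in the upper half-plane, then*

$$\sum_{j=1}^n\operatorname{Im}\mu_j>\frac{\pi n^2}{L}. \tag{3.4}$$

*Proof.* Since $D$ has a zero, $\varphi$ is not constant. Let $\varphi_-$ and $\varphi_+$ be its minimum and maximum, and fix $Y>0$.

As $\xi\to\pm\infty$, the distribution of $\varphi$ under the probability measure $e^{(\xi-1)\varphi}\mathrm dx/D(\xi)$ concentrates at $\varphi_\pm$. Writing $D_\mu=\mathrm dD/\mathrm d\mu$, we obtain, uniformly for $0\le y\le Y$,

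$$\frac{D(\xi+iy)}{D(\xi)}\to e^{iy\varphi_\pm},\qquad\frac{D_\mu(\xi+iy)}{D(\xi+iy)}\to\varphi_\pm. \tag{3.5}$$

In particular, the strip $0\le\operatorname{Im}\mu\le Y$ contains finitely many zeros.

Apply Green's formula to $\log|D|$ and $Y-y$ on $[-A,A]\times[0,Y]$, with $A$ large. The normal derivative of $\log|D|$ vanishes on the real axis by symmetry. Hence

$$2\pi\sum_{\substack{D(\mu)=0\\ \operatorname{Im}\mu>0}}(Y-\operatorname{Im}\mu)_+=\int_{-A}^A\log\frac{|D(\xi+iY)|}{D(\xi)}\,\mathrm d\xi+\int_0^Y(Y-y)\operatorname{Re}\Big[\frac{D_\mu}D(A+iy)-\frac{D_\mu}D(-A+iy)\Big]\mathrm dy,$$

where zeros are counted with multiplicity. If a zero lies on the upper side, the identity follows by continuity in $Y$.

The first integrand is strictly negative, because $e^{iY\varphi}$ is continuous and not constant. So the first integral is negative and decreases with $A$. By (3.5), the second integral tends to $(\varphi_+-\varphi_-)Y^2/2\le LY^2/2$ as $A\to\infty$. Therefore

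$$nY-\sum_{j=1}^n\operatorname{Im}\mu_j<\frac{LY^2}{4\pi}.$$

The choice $Y=2\pi n/L$ gives (3.4). ∎

*Proof of Theorem 1.1(i).* Suppose that no $m$-step method is locally convergent. By Theorem 2.1, there are $0=b_0<\dots<b_m\le1$ and zeros $\mu_j\in B[b_{j-1},b_j]$ of $D$. By symmetry we may take $\operatorname{Im}\mu_j>0$. These zeros are distinct, since the discs meet only on the real axis. Lemma 3.2 yields

$$\frac{\pi m^2}L<\sum_{j=1}^m\operatorname{Im}\mu_j\le\sum_{j=1}^m\frac{b_j-b_{j-1}}2\le\frac12.$$

Thus $L>2\pi m^2$. ∎

From now on we use the notation

$$B_j=B\Big[\frac{j-1}m,\frac jm\Big],\qquad\xi_j=\frac{2j-1}{2m},\qquad j=1,\dots,m.$$

The disc $B_j$ has center $\xi_j$ and radius $1/(2m)$.

*Proof of Theorem 1.2(i).* If $L<2\pi m$, the strip $U=\{|\operatorname{Im}\mu|<\pi/L\}$ contains the chain $B_1\cup\dots\cup B_m$. Take the method that Lemma 2.3 provides for this strip. It depends only on $m$ and $\kappa$. By Lemma 3.2 with $n=1$, the set $Z$ avoids $U$ for all $a\in\mathcal U(\kappa)$ and all $f$. Lemma 2.1 completes the proof. ∎

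## 4. EXAMPLES

Let $f=1$. The Kirchhoff transform of the solution is then $z(x)=x(1-x)/2$, whatever the coefficient. This allows us to prescribe $\varphi$. Given a bounded smooth function $\psi$ with a bounded derivative, define $a$ by

$$a(\Theta(s))=e^{\psi(s)},\qquad\Theta(s)=\int_0^se^{-\psi(t)}\,\mathrm dt. \tag{4.1}$$

Then $\int_0^{\Theta(s)}a\,\mathrm dt=s$, so that $u=\Theta(z)$ and $\varphi=\psi(z)$. Moreover, $\dot a(\Theta(s))=e^{2\psi(s)}\dot\psi(s)$, so $a$ is Lipschitz continuous.

**LEMMA 4.1.** *Let $l,\varepsilon>0$ and $\tau_1,\dots,\tau_n\in\mathbb R$. There is a real analytic $a\in\mathcal U(e^{nl})$ with $\dot a>0$ such that, for $f=1$, the set $Z$ has a point within $\varepsilon$ of each $\tau_j+i\pi/l$.*

*Proof.* Expanding the product shows that

$$\prod_{j=1}^n\big(1+e^{l(\mu-\tau_j)}\big)=M\sum_{k=0}^n\theta_ke^{(\mu-1)kl} \tag{4.2}$$

for some $M>0$ and $\theta_k>0$ with $\sum\theta_k=1$. Choose levels $0<s_1<\dots<s_n<1/8$ such that $z(x)$ exceeds exactly $k$ of them on a set of measure $\theta_k$. Use (4.1) with

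$$\psi_N(s)=\frac l2\sum_{k=1}^n\big(1+\tanh N(s-s_k)\big).$$

The resulting coefficient is analytic, has a positive derivative, and takes values in $(1,e^{nl})$.

As $N\to\infty$, the function $MD$ converges locally uniformly to (4.2), by dominated convergence. The limit vanishes at each $\tau_j+i\pi/l$, so Hurwitz's theorem applies. ∎

Linear instability alone does not exclude that an orbit leaves a neighborhood of $u$ and later converges. The next lemma shows that this is exceptional. It adapts the argument for the avoidance of saddle points in [9], with dense range in place of invertibility.

**LEMMA 4.2.** *Let $f=1$, and let $a\in\mathcal U(\kappa)\cap C^1(\mathbb R)$ satisfy $\dot a>0$. Every method with $\operatorname{spr}\mathcal T>1$ fails.*

*Proof.* We may assume $(\alpha_m,\beta_m)\ne(0,0)$. Otherwise $y_0$ is not used, and we lower $m$.

We first show that every derivative $\mathrm d\mathcal K(\mathbf y)$ has dense range. We have

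$$K(v)'=\frac{\gamma(v)-x}{a(v)},\qquad\gamma(v)=\int_0^1\frac{x\,\mathrm dx}{a(v)}\Big/\int_0^1\frac{\mathrm dx}{a(v)}.$$

Thus $K$ is of class $C^1$ on $V$. Its derivative is compact and is given by

$$(\mathrm dK(v)w)'=\frac{\tilde\gamma}{a(v)}-gw,\qquad g=\frac{\dot a(v)K(v)'}{a(v)},$$

where the constant $\tilde\gamma$ makes the right-hand side have mean zero. The continuous function $g$ vanishes at only one point. Hence $gV$ is dense in $L^2$, and $\mathrm dK(v)$ has dense range in $V$.

If $\tau$ is real and $w=\tau\,\mathrm dK(v)w$, then $w'+\tau gw=\tau\tilde\gamma/a(v)$. A positive integrating factor and the conditions $w(0)=w(1)=0$ give $w=0$. By the Fredholm alternative, $I-\tau\,\mathrm dK(v)$ is surjective.

So $\alpha_mI+\beta_m\mathrm dK(v)$ has dense range in all cases. By the companion structure, the same holds for $\mathrm d\mathcal K(\mathbf y)$, and hence for $\mathrm d(\mathcal K^k)(\mathbf y)$.

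The spectrum of $\mathcal T$ is countable, so it avoids a circle $|\zeta|=\rho$ with $1<\rho<\operatorname{spr}\mathcal T$. This gives an invariant splitting $V^m=X_+\oplus X_-$ with $X_+\ne\{0\}$. There are an equivalent norm $\|\mathbf w\|=\max(\|\mathbf w_+\|,\|\mathbf w_-\|)$ and a number $\delta\in(0,\rho)$ such that

$$\|\mathcal T\mathbf w_+\|\ge(\rho+\delta)\|\mathbf w_+\|,\qquad\|\mathcal T\mathbf w_-\|\le(\rho-\delta)\|\mathbf w_-\|.$$

Choose a closed ball about $\mathbf u$ on which $\|\mathrm d\mathcal K-\mathcal T\|\le\delta/2$. Let $W$ be the closed set of points whose forward orbits stay in this ball.

Suppose that the difference $\mathbf w$ of two points of $W$ satisfies $\|\mathbf w_+\|>\|\mathbf w_-\|$. The difference of their images then satisfies the same inequality, and its norm is at least $(\rho+\delta/2)\|\mathbf w\|$. Iteration contradicts the boundedness of the ball. Hence $W-W$ lies in the closed cone $\{\|\mathbf w_+\|\le\|\mathbf w_-\|\}$, which is a proper subset of $V^m$.

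If $\mathcal K^{-k}(W)$ had an interior point $\mathbf y$, the range of $\mathrm d(\mathcal K^k)(\mathbf y)$ would lie in this cone and could not be dense. So the closed sets $\mathcal K^{-k}(W)$ are nowhere dense. Every convergent orbit tends to $\mathbf u$, and therefore starts in one of them. ∎

*Proof of Theorem 1.1(ii).* Apply Lemma 4.1 with $n=m$, $l=L/m$, and $\tau_j=\xi_j$. Since $L>2\pi m^2$, we have $\pi/l<1/(2m)$, and $\xi_j+i\pi/l$ is an interior point of $B_j$. For small $\varepsilon$, every $B_j$ therefore meets $Z$. By Theorem 2.1, every $m$-step method has $\operatorname{spr}\mathcal T>1$, and it fails by Lemma 4.2. ∎

*Proof of Theorem 1.2(ii).* Fix a method. If $P$ has a zero with $|\zeta|>1$, then $\operatorname{spr}\mathcal T>1$ for every coefficient, and Lemma 4.1 with $n=1$, $l=L$ supplies one to which Lemma 4.2 applies.

Otherwise, by (2.1), the chain of Lemma 2.2 contains some $B_j$, and hence the point $\mu_*=\xi_j+i/(2m)$. Thus $\mu P-Q$ has a zero with $|\zeta|>1$ for $\mu=\mu_*$, and by continuity for all $\mu$ near $\mu_*$. Lemma 4.1 with $n=1$, $l=2\pi m\le L$, and $\tau_1=\xi_j$ provides a coefficient in $\mathcal U(\kappa)$ having such a $\mu$ as a characteristic value. Lemmas 2.1 and 4.2 complete the proof. ∎

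*Remark 4.1.* Replacing $a(t)$ by $a(t/s)$ and $f$ by $sf$ only rescales the iteration. So the examples can have any prescribed bound on the Lipschitz constant, at the price of a large constant load. We may also make $a$ constant outside a large interval, as required in [1]. This leaves $K$ unchanged near $u$, so local convergence is still excluded. ∎

## 5. APPROXIMATION AND SPATIAL PROBLEMS

The iteration in [1] is performed in the space $V_h\subset V$ of piecewise linear functions on a uniform mesh, with exact integration. Let $K_h$ be the corresponding Kačanov map, and let $u_h$ be a Galerkin solution. Let $\mathcal T_h$ be the derivative of the discrete $m$-step map at $(u_h,\dots,u_h)$.

**THEOREM 5.1.** *Fix $a\in\mathcal U(\kappa)\cap C^1(\mathbb R)$, $f\in V^*$, and an $m$-step method. Then $\operatorname{spr}\mathcal T_h\to\operatorname{spr}\mathcal T$ as $h\to0$. Hence, for all sufficiently small $h$, the discrete method is locally convergent if $\operatorname{spr}\mathcal T<1$, and is not locally convergent if $\operatorname{spr}\mathcal T>1$.*

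*Proof.* The integral of $a(u_h)u_h'$ over an element is the increment of the Kirchhoff transform of $u_h$. The interpolant of this transform thus solves the discrete Poisson problem, which is exact at the nodes. So $u_h$ is the interpolant of $u$, and $u_h\to u$ in $V$.

Define $T_hw\in V_h$ by (3.1), with $u_h$ in place of $u$ and with $\eta\in V_h$. Then $\mathrm dK_h(u_h)=T_h|_{V_h}$. The operators $T_h:C(\overline\Omega)\to V$ are uniformly bounded, and they converge pointwise to $T$ by the usual Galerkin estimate. Since $V$ is compactly embedded in $C(\overline\Omega)$, they converge to $T$ in the operator norm on $V$.

Consequently, $\sigma(T_h|_{V_h})\to\sigma(T)$ in the Hausdorff distance. The point $0$ is approached because $\dim V_h\to\infty$, while the total multiplicity of eigenvalues outside any fixed disc about $0$ stays bounded. As in Lemma 2.1, $\sigma(\mathcal T_h)$ consists of the zeros of $P-\lambda Q$ for $\lambda\in\sigma(T_h|_{V_h})$, and these zeros depend continuously on $\lambda$. The convergence criterion of Lemma 2.1 also holds in finite dimensions. ∎

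Now let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and consider

$$-\operatorname{div}(a(u)\nabla u)+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{5.1}$$

with $0\le c\in L^\infty(\Omega)$ and $f\in H^{-1}(\Omega)$. When $c\neq0$, the Kirchhoff transformation in general no longer makes the equation linear. The map $K$ is again obtained by freezing $a$. Local convergence now refers to the space $X=H_0^1(\Omega)\cap C(\overline\Omega)$ with the sum of the two norms.

**THEOREM 5.2.** (i) *Let $\kappa<e^{2\pi m}$. The method constructed for Theorem 1.2(i) is locally convergent for every problem (5.1) with $a\in\mathcal U(\kappa)$, at every solution that belongs to $W^{1,p}(\Omega)$ for some $p>d$.*

(ii) *Let $\kappa>e^{2\pi m}$, let $\Omega$ be the unit ball, $c=0$, and $f=1$. There is a smooth nondecreasing $a\in\mathcal U(\kappa)$ for which the solution is smooth and no $m$-step method is locally convergent.*

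*Proof.* We use the De Giorgi–Nash estimate [4, Theorems 8.16 and 8.29]. If $A$ is measurable with $\inf a\le A\le\sup a$, then the solution $w\in H_0^1(\Omega)$ of $-\operatorname{div}(A\nabla w)+cw=\operatorname{div}F$ satisfies

$$\|w\|_{H^1}+\|w\|_{C^{0,\vartheta}(\overline\Omega)}\le C\|F\|_{L^p}, \tag{5.2}$$

with $\vartheta>0$ and $C$ independent of $A$ and $F$.

Equations (3.1)–(3.3) remain valid with gradients in place of derivatives and with the term containing $c$ added on the left. By (5.2), both $K(u+w)-u$ and $Tw$ are $O(\|w\|_\infty)$ in $C^{0,\vartheta}$. As in Lemma 3.1, their difference is $o(\|w\|_\infty)$ in $H^1$. By interpolation it is also $o(\|w\|_\infty)$ in $C(\overline\Omega)$. So $K:X\to X$ is differentiable at $u$.

A bounded sequence $w_n$ in $X$ has a subsequence converging almost everywhere. Along it, $\dot a(u)w_n\nabla u$ converges in $L^p$, and $Tw_n$ converges in $X$ by (5.2). Thus $T$ is compact.

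Put $\varphi=\log a(u)$. For $w\in X$, the function $W=e^{\mu\varphi}w$ belongs to $H_0^1(\Omega)$, and the equation $w=\mu Tw$ is equivalent to

$$-\operatorname{div}\big(e^{(1-\mu)\varphi}\nabla W\big)+ce^{-\mu\varphi}W=0. \tag{5.3}$$

Test (5.3) with $\overline W$. If $|\operatorname{Im}\mu|<\pi/L$, the arguments of both complex coefficients lie in one arc of length less than $\pi$, which forces $W=0$. So $Z$ avoids the strip $|\operatorname{Im}\mu|<\pi/L$, and Lemmas 2.1 and 2.3 prove (i).

For (ii), the Kirchhoff transform is $z=(1-r^2)/(2d)$, where $r=|x|$. Fix $r_0\in(0,1)$, and let $z_0$ be the value of $z$ at $r_0$. Use (4.1) with a smooth nondecreasing $\psi_N$ that equals $0$ below $z_0-1/N$ and $L$ above $z_0+1/N$. Then $\varphi$ is radial. As $N\to\infty$, it tends to $L$ for $r<r_0$ and to $0$ for $r>r_0$.

We seek a solution of (5.3) as the product of a function $\chi(r)$ and a spherical harmonic of degree $k\ge1$. With $\tilde k=k+d-2$, the equation becomes

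$$\frac{\mathrm d}{\mathrm dr}\Big(r^{d-1}e^{(1-\mu)\varphi}\frac{\mathrm d\chi}{\mathrm dr}\Big)=k\tilde k\,r^{d-3}e^{(1-\mu)\varphi}\chi.$$

For large $N$, take the solution equal to $(r/r_0)^k$ for $r\le r_0/2$. The value $E_N(\mu)=\chi(1)$ is an entire function of $\mu$, and its zeros belong to $Z$.

On $[r_0/2,1]$, write the equation as a first-order system for $\chi$ and its flux. The coefficients are bounded and converge in $L^1$, locally uniformly in $\mu$. By Gronwall's inequality, $E_N$ converges locally uniformly to the corresponding function $E$ for the step profile. Matching $(r/r_0)^k$ at $r_0$ with a combination of $r^k$ and $r^{-\tilde k}$ gives

$$E(\mu)=\frac{r_0^{-k}}{k+\tilde k}\Big[\tilde k+kt+k(1-t)e^{(1-\mu)L}\Big],\qquad t=r_0^{k+\tilde k}.$$

This function vanishes at

$$\mu(k,r_0)=1-\frac1L\log\frac{\tilde k+kt}{k(1-t)}+\frac{i\pi}L.$$

Choose $\tau_j>0$ with $\coth\tau_j=e^{(1-\xi_j)L}$, and set $r_0=e^{-\delta}$ and $k_j=\lceil\tau_j/\delta\rceil$. As $\delta\to0$, we have $\mu(k_j,r_0)\to\xi_j+i\pi/L$. This limit is an interior point of $B_j$, because $L>2\pi m$.

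Fix a small $\delta$ and then a large $N$. By Hurwitz's theorem, every $B_j$ meets $Z$, and Theorem 2.1 proves (ii). ∎
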